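# TRADING TIME FOR EXAMPLES WHEN LEARNING A 3-NODE XOR NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract:** A 3-node, $n$-input threshold network with an XOR output node can be learned from $O(n)$ examples in exponential time, or from $O(n^2)$ examples in polynomial time. We give an algorithm for the whole range in between. For every $t\le n$, the network can be learned to any fixed accuracy, under any input distribution, from $\tilde O(n^2/t)$ examples in time $n^{O(t)}$. More generally, for fixed $k$, $\tilde O(N^k/t^{k-1})$ examples and time $N^{O(t)}$ suffice for a classifier given by the sign of a degree-$k$ polynomial in its $N$ parameters. The learner's hypothesis is not a network of the original form. We also show that the exponents for the 3-node network are optimal, whatever hypotheses are used, if detecting a mixture of two thin Gaussians is as hard as low-degree calculations predict. For $k$ hidden nodes we prove a matching bound against low-degree tests.

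**Keywords:** Neural networks, sample complexity, computational complexity, tradeoffs, linear programming, representation.

## 1 INTRODUCTION

Blum and Rivest (1992) proved that training a network of three threshold nodes is NP-complete. They also found a way around the difficulty when the output node computes XOR. That network, which they call 3NX, computes the sign of a product of two linear functions. It can therefore be replaced by a perceptron on all products of pairs of inputs, and this perceptron can be trained by linear programming.

They pointed out that the replacement has a cost. It has order $n^2$ weights instead of order $n$, and needs correspondingly more examples. Their remark raises two questions. Does every efficient learner have to pay this cost? And with, say, $n^{1.9}$ examples, is anything better than exponential search possible?

This paper answers the second question unconditionally and the first under an average-case assumption. Together the answers say that, for $n\le m\le n^2$, learning 3NX from $m$ examples takes time $T$ with

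$$m\cdot\log T=n^{2\pm o(1)}.$$

### 1.1 Previous work

Decatur, Goldreich and Ron (1999) showed that limits on computation can increase the number of examples needed for learning. Daniely, Linial and Shalev-Shwartz (2013) proved such a gap for halfspaces over sparse vectors, assuming that random formulas are hard to refute. Blanc, Koch, Strassle and Tan (2025) obtained gaps for specially constructed classes from worst-case assumptions. Tiegel (2024) proved lower bounds of the form $n^{\Omega(k)}$ for intersections of $k$ halfspaces, which do not determine the exponent for any particular $k$.

Alman, Patel and Servedio (2026) learn any function of a fixed number of halfspaces with $2^{\tilde O(\sqrt n)}$ time and examples. Lu (2026) learns an intersection of two halfspaces from polynomially many examples in time $2^{O(n/\log n)}$. We know of no earlier distribution-free algorithm for 3NX that uses $n^{2-\Omega(1)}$ examples and time $2^{n^{1-\Omega(1)}}$.

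Smooth tradeoffs are known for refuting random and semirandom constraint systems (Raghavendra, Rao and Schramm, 2017; Guruswami, Kothari and Manohar, 2022). The closest result to ours is by Hsieh and Kothari (2022). They refute about $N^k/t^{k-1}$ random polynomial *equations* of degree $k$ in time $N^{O(t)}$, and give a matching low-degree bound.

We obtain the same curve, but face two further obstacles. First, an example reveals only the sign of a polynomial, and the magnitudes are uncontrolled. Second, the known conversions of refutation into learning (Vadhan, 2017; Kothari and Livni, 2018) increase the number of examples polynomially. So does the conversion of a yes/no consistency test into a learner by Daskalakis and Golowich (2024), whose bound is cubic in the VC dimension. A loss of that size would erase the entire saving.

### 1.2 Our results

1. We give a distribution-free learning algorithm for every classifier of fixed degree in its parameters (Theorem 1). It needs no margin and no bound on the weights. For 3NX and any fixed $0<\alpha<1$, it learns from $n^{2-\alpha}$ examples in time $2^{n^{\alpha+o(1)}}$.

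2. As a step in the proof, we convert a yes/no consistency test into a learner with only a polylogarithmic loss in the number of examples (Theorem 3).

3. We reduce the detection of a mixture of two thin Gaussians to learning 3NX (Theorem 4). If detection from $n^{2-\Omega(1)}$ samples is impossible in polynomial time, every polynomial-time learner needs $n^{2-o(1)}$ examples and hypotheses of $n^{2-o(1)}$ bits. Under the subexponential form of this assumption, our whole curve is optimal.

4. For the XOR of $k$ threshold nodes, we give a testing problem that any learner must solve. We prove that degree-$t$ polynomials fail on it with $o(n^k/t^{k-1})$ samples (Theorems 5 and 6). This is a bound for a restricted class of tests, not for all algorithms.

The lower bound in item 3 also applies to the original 3-node network, whose output node is a threshold. The algorithm does not cover that network in general.

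## 2 THE LEARNING PROBLEM AND NETWORKS CONSIDERED

**Definition 1** *A learner for a class $\mathcal C$ receives independent examples $(x,f(x))$, where $f\in\mathcal C$ takes values $\pm1$ and $x$ has an arbitrary unknown distribution. With probability at least $1-\delta$, it must output a hypothesis whose error under that distribution is at most $\varepsilon$. The hypothesis may be any deterministic program. A time bound for the learner covers both training and evaluating the hypothesis on one input.*

A threshold node outputs $+1$ if $w\cdot x>b$ and $-1$ otherwise. The network $\mathrm{XOR}_k$ has $k$ such hidden nodes on $n$ Boolean inputs, and outputs the product of their values or its negative. Thus 3NX is $\mathrm{XOR}_2$.

A *slab network* outputs $+1$ exactly when $b_1<w\cdot x\le b_2$. It is a special case of 3NX. It is also an intersection of two halfspaces, and an instance of Blum and Rivest's Restricted 3-Node Network, in which the hidden nodes share their weights.

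**Definition 2** *A class $\mathcal C$ has* degree $k$ in $N$ parameters *if each input $x$ determines a rational polynomial $Q_x(\theta_1,\dots,\theta_N)$ of degree at most $k$, computable in polynomial time, with the following property. For every $f\in\mathcal C$ and every finite set of inputs, some $\theta\in\mathbb R^N$ satisfies $f(x)Q_x(\theta)>0$ on that set.*

The network $\mathrm{XOR}_k$ has degree $k$ in $k(n+1)$ parameters, with

$$Q_x=\prod_{j=1}^k(w_j\cdot x-b_j).$$

On a finite set we can raise the thresholds slightly so that no factor vanishes, and an overall sign can be absorbed into one factor. The same is true for rational inputs.

The definition also covers the rule "output $+1$ when $P(x,\theta)>0$", for any efficiently computable $P$ of degree $k$ in $\theta$: add a parameter $\theta_0$ and take $Q_x=P-\theta_0$. Examples include low-rank bilinear classifiers, and fixed-depth networks with a fixed polynomial activation and a thresholded output.

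Throughout, $k$ is fixed and constants may depend on it. The notation $\tilde O$ hides polylogarithmic factors.

## 3 LEARNING FROM FEWER EXAMPLES

The main result is the following.

**Theorem 1** *Let $\mathcal C$ have degree $k$ in $N$ parameters, and let $1\le t\le N$ be an integer. Put*

$$u=\frac1\varepsilon\left(\frac{N^k}{t^{k-1}}\log\frac{2N}{t}+\log\frac2\delta\right).$$

*Then $\mathcal C$ can be learned from $m=O(u\log^2(2u))$ examples in time $m^{O(t)}$ times a polynomial in the bit length of an input.*

Here is the idea. Each example $(x_i,y_i)$ says that $y_iQ_{x_i}(\theta)>0$. The perceptron method treats every monomial in $\theta$ as a separate unknown, so it needs about $N^k$ inequalities.

We instead multiply the inequalities together, $t$ at a time. This produces about $(m/t)^t$ inequalities in about $(N/t)^{kt}$ monomials. The inequalities outnumber the monomials once $m$ exceeds roughly $N^k/t^{k-1}$.

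The count alone proves nothing. The signs of all these inequalities come from only $m$ bits, so the usual VC dimension argument does not apply to them. Moreover, a solution of the enlarged system need not tell us how to label a new input. Sections 3.3 and 3.4 address these two points in turn.

### 3.1 The algebraic point of view

Samples are multisets of labeled inputs.

**Definition 3** *A* test of capacity $d$ *for $\mathcal C$ is a deterministic procedure that accepts or rejects samples, such that:*

- *(T1) it accepts every sample labeled by a member of $\mathcal C$;*
- *(T2) it accepts every part of an accepted sample;*
- *(T3) for any $d$ inputs, it rejects at least one of their $2^d$ labelings.*

A test may accept samples that no member of $\mathcal C$ fits. It need not solve the training problem.

The *product test of order $t$* accepts a sample $\{(x_i,y_i)\}$ if there is a linear functional $\lambda$, on polynomials in $\theta$ of degree at most $kt$, such that

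$$\lambda\Big(\prod_{i\in S}y_iQ_{x_i}\Big)\ge1\qquad\text{for every set $S$ of at most $t$ indices.}\tag{1}$$

This is a linear program in $D=\binom{N+kt}{kt}$ variables. Property (T1) holds because $\lambda$ may be a large multiple of evaluation at the point $\theta$ of Definition 2. Property (T2) holds because deleting examples only deletes constraints.

### 3.2 Two known facts

**Forster's theorem** (Forster, 2002). Suppose $R\ge D$, and that any $D$ of the vectors $a_1,\dots,a_R\in\mathbb R^D$ are linearly independent. Then there is an invertible matrix $A$ such that the unit vectors $a_i'=Aa_i/\|Aa_i\|$ satisfy $\sum_i a_i'a_i'^{\top}=(R/D)I$.

**Hypercontractivity** (see O'Donnell, 2014, Theorem 9.21). If $z$ is a polynomial of degree at most $t$ in independent uniform signs, and $q\ge2$, then

$$(\mathbb E|z|^q)^{1/q}\le(q-1)^{t/2}(\mathbb Ez^2)^{1/2}.$$

### 3.3 The product test has small capacity

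Divide $rt$ indices into $t$ groups of size $r$. A *transversal* is a set $S$ containing one index from each group. For $y\in\{\pm1\}^{rt}$, write $y_S=\prod_{i\in S}y_i$.

**Lemma 1** *Suppose each transversal $S$ is assigned a vector $a_S\in\mathbb R^D$. Suppose that for every $y$ there is a $\lambda\in\mathbb R^D$ with $y_S\langle\lambda,a_S\rangle>0$ for all $S$. Then, for every $q\ge2$,*

$$r^t\le4(q-1)^tD^{1+2/q}.$$

The case $q=2$ is essentially Forster's bound. It loses a square, which we cannot afford.

**Proof:** Let $R=r^t$. We may assume $R\ge D$. Fix one $\lambda$ for each $y$. There are finitely many inequalities and all are strict, so we may perturb the $a_S$ until any $D$ of them are independent. Apply Forster's theorem, replacing each $\lambda$ by $A^{-\top}\lambda$ and normalizing. We may thus assume that all $a_S$ and all $\lambda$ are unit vectors, and that

$$\sum_Sa_Sa_S^\top=\frac RD\,I.\tag{2}$$

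Fix $y$ and its $\lambda$, and put $p_S=y_S\langle\lambda,a_S\rangle\in(0,1]$. By (2),

$$\sum_Sp_S\ge\sum_Sp_S^2=\frac RD.\tag{3}$$

Let $g=\sum_Sy_Sa_S$ and $z_S=(D/R)\langle a_S,g\rangle$. By (2) we also have $g=\sum_Sz_Sa_S$. Taking the inner product of both expressions for $g$ with $\lambda$ gives

$$\sum_Sp_S\le\sum_S|z_S|\,p_S.$$

Every real $z$ satisfies $|z|\le\frac12+\frac12|2z|^q$. Since $p_S\le1$, it follows that $\sum_Sp_S\le\sum_S|2z_S|^q$. With (3), this yields

$$\frac RD\le\sum_S|2z_S|^q\qquad\text{for every }y.\tag{4}$$

The vector $\lambda$ does not appear in (4). Now choose $y$ uniformly at random. Each $z_S$ is a polynomial of degree at most $t$ in $y$. The monomials $y_{S'}$ are orthonormal, so

$$\mathbb Ez_S^2=\Big(\frac DR\Big)^2\sum_{S'}\langle a_S,a_{S'}\rangle^2=\frac DR.$$

Taking expectations in (4) and applying hypercontractivity gives

$$\frac RD\le R\left(\frac{4(q-1)^tD}{R}\right)^{q/2},$$

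which rearranges to the claim. ■

**Theorem 2** *For a class of degree $k$ in $N$ parameters and $1\le t\le N$, the product test of order $t$ has capacity*

$$d=O\!\left(\frac{N^k}{t^{k-1}}\log\frac{2N}t\right).$$

**Proof:** Only (T3) remains to be checked. Let $\Delta=\big(e(1+N/(kt))\big)^k$, so that $\Delta\ge e$ and $D\le\Delta^t$. Put $r=\lceil22\,\Delta\ln\Delta\rceil$ and $d=rt$. This $d$ satisfies the stated bound.

Suppose the test accepts every labeling of some inputs $x_1,\dots,x_d$. For each transversal $S$, let $a_S$ be the coefficient vector of $\prod_{i\in S}Q_{x_i}$. By (1), Lemma 1 applies. Choose $q=2\ln\Delta$ and take $t$-th roots:

$$r\le4(q-1)\Delta^{1+2/q}<8e\,\Delta\ln\Delta<22\,\Delta\ln\Delta.$$

This contradicts the choice of $r$. ■

### 3.4 From a test to a learner

It is natural to label a new input by asking which label the test accepts together with the training set. The trouble is that it may accept both.

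Our remedy is to add a few *randomly labeled* examples. They use up the test's freedom until its answers become forced. We choose them in a backward pass through the sample, and then analyze the resulting predictions in the forward direction.

**Theorem 3** *Suppose $\mathcal C$ has a test of capacity $d$, and let $u=(d+\log(2/\delta))/\varepsilon$. Then $\mathcal C$ can be learned from $m=O(u\log^2(2u))$ examples. Training, and each prediction, use at most $m$ calls to the test on samples of size at most $m$, and polynomial additional time.*

**Proof:** Draw examples $(x_1,y_1),\dots,(x_m,y_m)$, and let $A_i$ consist of the first $i$ of them. Set $B_m=\emptyset$. For $i=m,m-1,\dots,1$, proceed as follows.

- If the test accepts $A_{i-1}\cup B_i\cup\{(x_i,-y_i)\}$, call $i$ *free*. Choose a uniform sign $b_i$ and put $B_{i-1}=B_i\cup\{(x_i,b_i)\}$.
- Otherwise call $i$ *forced*, and put $B_{i-1}=B_i$.

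For each forced $i$, define

$$h_i(x)=\begin{cases}+1&\text{if the test accepts }A_{i-1}\cup B_i\cup\{(x,+1)\},\\-1&\text{otherwise.}\end{cases}\tag{5}$$

The hypothesis is the majority vote of these $h_i$.

**Claim 1:** The test accepts $A_i\cup B_i$ for every $i$, and $h_i(x_i)=y_i$ for every forced $i$.

*Proof of claim:* It accepts $A_m$ by (T1). Suppose it accepts $A_i\cup B_i$. If $i$ is free, both labels of $x_i$ are accepted together with $A_{i-1}\cup B_i$. Hence $A_{i-1}\cup B_{i-1}$ is accepted whichever sign is chosen. If $i$ is forced, that sample is accepted by (T2). In the forced case $y_i$ is the only accepted label of $x_i$, so $h_i(x_i)=y_i$.

**Claim 2:** With probability at least $1-\delta/2$, the number of free indices is at most
$$\ell=\lceil d\log_2m+\log_2(2/\delta)\rceil.$$

*Proof of claim:* We count shattered sets, as Alon, Hanneke, Holzman and Moran (2021) do for partial concept classes. Fix the sample. Given a labeling $B$ of some of its indices, consider the sets $J$ of remaining indices such that *every* labeling of $J$ is accepted together with $B$. Let $s(B)$ be the number of such sets. If $B$ is accepted, then $s(B)\ge1$. By (T2) and (T3), for $m\ge2$,

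$$s(\emptyset)\le\sum_{j<d}\binom mj\le m^d.$$

Let $B^+$ and $B^-$ be the two extensions of $B$ to a new index $i$. A set $J$ counted for either extension is counted for $B$, by (T2). If $J$ is counted for both, then $J\cup\{i\}$ is counted for $B$ as well. Therefore

$$s(B)\ge s(B^+)+s(B^-).$$

It follows that $2^{|B|}s(B)$ does not increase in expectation at a free step. It is unchanged at a forced step. Since $B_0$ is accepted, $\mathbb E\,2^{|B_0|}\le m^d$, and Markov's inequality proves the claim.

**Claim 3:** With probability at least $1-\delta/2$, if at most $\ell$ indices are free, then the true errors of the $h_i$ sum to at most
$$L=\ell\ln(3m)+\ln(2/\delta).$$

*Proof of claim:* We combine a martingale bound with the union bound used for sample compression (Littlestone and Warmuth, 1986). Fix in advance a set $I\subseteq\{1,\dots,m\}$ with $|I|\le\ell$, and signs $(b_j)_{j\in I}$. There are at most $(3m)^\ell$ such choices. For $i\notin I$, define $h_i$ by (5), using

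$$B_i=\{(x_j,b_j):j\in I,\ j>i\}.$$

Condition on the examples indexed by $I$, and reveal the others in increasing order. The function $h_i$, and hence its true error $e_i$, is determined before $x_i$ is revealed. Because $(1-e_i)\exp(e_i)\le1$,

$$\mathbb E\prod_{i\notin I}\mathbf 1[h_i(x_i)=y_i]\exp(e_i)\le1.$$

So the probability that all these predictions are correct while $\sum_ie_i>L$ is at most $e^{-L}$. Summing over the choices of $I$ and $b$ gives at most $\delta/2$. For the choice the algorithm actually makes, all the predictions are correct by Claim 1. This proves the claim.

Wherever the majority vote errs, at least half of the voters err. Hence, with probability at least $1-\delta$, its error is at most $2L/(m-\ell)$. Both $\ell$ and $L$ are $O(\varepsilon u\log^2m)$. Taking $m$ to be a sufficiently large constant times $u\log^2(2u)$ makes the error at most $\varepsilon$. ■

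**Proof of Theorem 1:** Apply Theorem 3 to the product test, using the capacity from Theorem 2. Each call solves a rational linear program with at most $(m+1)^t$ constraints and $(N+1)^{kt}$ variables. Its coefficients have polynomial bit length. Since $m\ge N$, the time bound follows. ■

**Corollary 1** *Fix $\varepsilon$, $\delta$, $k\ge2$ and $0<\alpha<1$. Then $\mathrm{XOR}_k$ can be learned from $n^{k-(k-1)\alpha}$ examples in time $2^{n^{\alpha+o(1)}}$. In particular, $n^{2-\alpha}$ examples suffice for 3NX.*

**Proof:** For large $n$, take $t=\lceil n^\alpha\log^4n\rceil$ in Theorem 1. ■

## 4 HARDNESS OF IMPROVING THE TRADEOFF

Fix a constant $0<\gamma\le1/2$. A *weak learner* achieves error at most $1/2-\gamma$ with probability at least $2/3$. We say that it has *budget* $m$ if it uses at most $m$ examples, or if its hypotheses have at most $m$ bits. In the second case it may use as many examples as its time allows.

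**Lemma 2** *Suppose $\mathcal C$ has a weak learner with budget $m\ge n$ and time $T$, and let $M=\lceil m/\gamma^2\rceil$. Then there is an algorithm that takes $M$ labeled inputs, runs in time $\mathrm{poly}(M,T)$, and accepts*

- *with probability at least $2/3$ if a member of $\mathcal C$ fits them;*
- *with probability $o(1)$ if the labels are uniform signs, independent of each other and of the inputs.*

**Proof:** Run the learner on the uniform distribution over the $M$ examples, rejecting if it exceeds its time or budget. Accept if its hypothesis agrees with at least $(1/2+\gamma)M$ labels. The first assertion is immediate.

Now suppose the labels are random. If the learner sees at most $m\le\gamma M/2$ of them, the others are independent of its hypothesis. Hoeffding's inequality then bounds the acceptance probability by $e^{-\gamma^2M/2}$. If instead the hypothesis has at most $m$ bits, a union bound gives $2^{m+1}e^{-2\gamma^2M}$. Both bounds are $o(1)$. ■

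We will build real vectors $x\in\mathbb R^n$ and convert them to Boolean inputs as follows. Put $\eta=n^{-k}$. Clip each coordinate to $[-n,n]$, round it to a multiple of $\eta/n$, and write its position on this grid in binary. This uses $n'=O(n\log n)$ bits. The rounded vector is an affine function of the bits, so threshold nodes on it are threshold nodes on the bits. If nothing is clipped and $\|w\|=1$, rounding changes $w\cdot x$ by at most $\eta/\sqrt n$.

### 4.1 The 3-node network

In the *Two Pancakes* problem we must distinguish the following two ways of generating $M$ vectors in $\mathbb R^n$.

- **Null:** The vectors are independent standard Gaussians.
- **Planted:** A direction $w$ is drawn uniformly from $\{\pm1/\sqrt n\}^n$. Each vector is then drawn independently. It is standard Gaussian orthogonal to $w$, and its component along $w$ is an independent uniform sign plus Gaussian noise of standard deviation $n^{-3}$.

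An algorithm *solves* the problem if its two acceptance probabilities differ by at least $1/2$ for all large $n$.

**Pancake Assumption.** *For every fixed $0<\alpha<1$, Two Pancakes with $M\le n^{2-\alpha}$ cannot be solved*

- *in polynomial time (the polynomial form);*
- *in time $2^{n^\beta}$ for any fixed $\beta<\alpha$ (the subexponential form).*

The polynomial form is a version, with inverse-polynomial noise, of the quadratic gap for clustering conjectured by Davis, Díaz and Wang (2021); see also Mao and Wein (2021). Theorem 6 gives evidence for both forms. The noise is essential, because lattice reduction succeeds when it is zero or exponentially small (Zadik, Song, Wein and Bruna, 2022; Diakonikolas and Kane, 2022).

**Theorem 4** *Let $n\le m\le n^2$. Suppose slab networks on $n'$ Boolean inputs have a weak learner with budget $m$ and time $T$. Then Two Pancakes in dimension $n$ can be solved with $O(m)$ samples in time $\mathrm{poly}(n,T)$.*

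The planted points lie almost on the two faces of a slab. Moving a point slightly toward or away from the origin gives it whichever label we choose, and doing so requires no knowledge of $w$.

**Proof:** Here $k=2$ and $\eta=n^{-2}$. Given $z_1,\dots,z_M$, with $M$ as in Lemma 2, choose independent uniform signs $y_i$ and put

$$x_i=(1-\eta y_i)z_i.$$

Encode the $x_i$ in binary, and run the algorithm of Lemma 2 with labels $y_i$.

*(Planted.)* With probability $1-o(1)$, nothing is clipped and every $|w\cdot z_i|$ is within $\eta/4$ of $1$. Then $|w\cdot x_i|\le1-\eta/2$ when $y_i=+1$, and $|w\cdot x_i|\ge1+\eta/2$ when $y_i=-1$. For large $n$, rounding moves these values by less than $\eta/2$. The slab $-1<w\cdot x\le1$ therefore fits every example, and we accept with probability at least $2/3-o(1)$.

*(Null.)* The relative entropy of $N(0,a^2I_n)$ with respect to $N(0,I_n)$ is
$$n\left(\frac{a^2-1}{2}-\ln a\right),$$
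which is $O(n\eta^2)$ for $a=1\pm\eta$. The whole labeled sample thus has relative entropy $O(Mn\eta^2)=o(1)$ with respect to one whose labels are independent of its inputs. By Pinsker's inequality and Lemma 2, we accept with probability $o(1)$. ■

**Corollary 2** *Fix $0<\alpha<1$. Under the polynomial form of the Pancake Assumption, slab networks on $n$ Boolean inputs have no polynomial-time weak learner with budget $n^{2-\alpha}$. Under the subexponential form, they have none with that budget and time $2^{n^\beta}$, for any fixed $\beta<\alpha$. The same holds for 3NX and for the 3-node threshold network.*

**Proof:** Apply Theorem 4. The logarithmic increase in the number of inputs and the polynomial increase in time are absorbed by passing to constants $\beta<\beta'<\alpha'<\alpha$. The last two classes contain the slab networks. ■

Corollaries 1 and 2 have the same exponent. Under the polynomial form alone, no change of network or input encoding allows a polynomial-time learner to improve on the $n^2$ examples of Blum and Rivest's perceptron by a factor $n^{\Omega(1)}$.

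### 4.2 Networks with more hidden nodes

Let $H_j$ be the Hermite polynomial of degree $j$, with positive leading coefficient and norm $1$ under $N(0,1)$. Let $\tau_1,\dots,\tau_k$ be the roots of $H_k$, which are real and simple. Gaussian quadrature supplies a random index $J$ such that $\tau_J$ has the same first $2k-1$ moments as $N(0,1)$.

Diakonikolas, Kane and Stewart (2017) used this distribution to build hard Gaussian mixtures. Bubeck, Lee, Price and Razenshteyn (2019) used two interlacing sets of Hermite roots for the two labels. We place *both* labels next to the same $k$ roots, so that $k$ thresholds suffice.

In the null case of *Labeled $k$-Pancakes*, the inputs are standard Gaussians and the labels are independent uniform signs. In the planted case, draw $w$ as before. For each sample, independently draw a uniform sign $y$, an index $J$, and $\xi$ uniform in $[\eta,2\eta]$. The input is standard Gaussian orthogonal to $w$, and its component along $w$ is

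$$s=\tau_J+y\,\xi\,\operatorname{sign}H_k'(\tau_J).$$

**Theorem 5** *Let $n\le m\le n^k$. Suppose $\mathrm{XOR}_k$ on $n'$ Boolean inputs has a weak learner with budget $m$ and time $T$. Then Labeled $k$-Pancakes can be solved with $O(m)$ samples in time $\mathrm{poly}(n,T)$. It is enough that the learner work when all hidden nodes share their weights.*

**Proof:** Encode the inputs in binary. In the planted case, nothing is clipped with probability $1-o(1)$. After rounding, $w\cdot x$ is within $3\eta$ of $\tau_J$ and on the same side of it as $s$. So, for large $n$,

$$y=\operatorname{sign}H_k(w\cdot x)=\prod_{j=1}^k\operatorname{sign}(w\cdot x-\tau_j).$$

Now apply Lemma 2. ■

For $k>2$ we have no reduction to this problem from a previously studied one. We do prove that low-degree polynomials cannot separate its two cases below the curve of Theorem 1. Degree $t$ is the usual heuristic counterpart of time $2^{\tilde O(t)}$.

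**Theorem 6** *Fix $k\ge2$. Let $M\ge n$ and $t\ge1$, and suppose that $\kappa=Mt^{k-1}/n^k$ is below a sufficiently small constant. Let $p$ be a function of $M$ samples of Labeled $k$-Pancakes that, for each choice of labels, is a polynomial of total degree at most $t$ in the real inputs. Then*

$$\big|\mathbb E_{\rm planted}\,p-\mathbb E_{\rm null}\,p\big|\le O\big(\kappa^{1/(4k)}\big)\sqrt{\operatorname{Var}_{\rm null}p}.$$

*The same bound holds for Two Pancakes, with $k=2$.*

Appendix A contains the proof.

## 5 CONCLUSIONS

Exhaustive search and the expanded perceptron lie at the two ends of a continuous tradeoff. Multiplying examples together $t$ at a time saves a factor of about $t^{k-1}$ in examples, for every classifier of degree $k$ in its parameters. For 3NX the resulting exponents are optimal under the subexponential Pancake Assumption.

Two problems remain open. One is to obtain the same lower bound from a standard cryptographic assumption. The other is to determine the tradeoff when the output node computes AND. Corollary 2 applies to that network. Theorem 1 cannot apply with fixed degree and polynomially many parameters, because representing all intersections of two Boolean halfspaces by perceptrons over one set of features requires $2^{\Omega(\sqrt n)}$ features (Bun and Juvekar, 2026). Theorem 3 still applies, so an efficient test of polynomial capacity would be enough to learn that network in polynomial time.

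## APPENDIX A

**Proof of Theorem 6:** We follow the standard Hermite calculation for a hidden direction, as in Mao and Wein (2021) and Damian, Pillaud-Vivien, Lee and Bruna (2024). For Two Pancakes, attach an independent uniform label to each sample.

Let $s$ be the planted component along $w$, and define

$$\mu_j(y)=\mathbb E[H_j(s)\mid y],\qquad c_j=\mathbb E_y\,\mu_j(y)^2,\qquad F(z)=\sum_{j\ge0}c_jz^j.$$

Then $c_0=1$, and there is a constant $C$ such that

$$c_j\le C\eta^2\quad(1\le j<2k),\qquad\qquad c_j\le C\quad(\text{all }j).\tag{6}$$

The first bound holds because $\mathbb EH_j(\tau_J)=0$ for these $j$, the index $J$ is independent of $y$, and $s-\tau_J$ is either bounded by $2\eta$ or Gaussian with standard deviation at most $\eta$. The second follows from Cramér's inequality $|H_j(s)|\le1.09\,e^{s^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17).

For a multi-index $a$, let $H_a(x)=\prod_iH_{a_i}(x_i)$. Conditional on $w$ and $y$, every $v\in\mathbb R^n$ satisfies

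$$\mathbb E\,e^{v\cdot x-\|v\|^2/2}=\mathbb E\,e^{(v\cdot w)s-(v\cdot w)^2/2}.$$

Comparing coefficients of $v^a$ gives

$$\mathbb E[H_a(x)\mid w,y]=\mu_j(y)\sqrt{j!/a!}\;w^a,\qquad j=|a|.$$

The functions $H_a(x)$ and $yH_a(x)$ form an orthonormal basis for one null sample. Let $w'$ be an independent copy of $w$, and put $\rho=w\cdot w'$. Summing $\mathbb E[\phi\mid w]\,\mathbb E[\phi\mid w']$ over the basis functions $\phi$ with $|a|=j$ gives $c_j\rho^j$, by the multinomial theorem.

For $M$ samples, use the product basis. The samples are independent given $w$. So the squared planted expectations of the basis functions of total degree $\ell$ in the inputs sum to $\beta_\ell\,\mathbb E\rho^\ell$, where $\beta_\ell$ is the coefficient of $z^\ell$ in $F(z)^M$. Nonconstant basis functions that involve only labels have planted expectation zero. By Cauchy–Schwarz,

$$\big|\mathbb E_{\rm planted}\,p-\mathbb E_{\rm null}\,p\big|^2\le\operatorname{Var}_{\rm null}(p)\sum_{\ell=1}^t\beta_\ell\,\mathbb E\rho^\ell.\tag{7}$$

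Since $\rho$ is an average of $n$ independent signs, $0\le\mathbb E\rho^\ell\le(\ell/n)^{\ell/2}$. To bound $\beta_\ell$, set

$$z=\kappa^{-1/(2k)}\sqrt{\ell/n}.$$

Then $Mz^{2k}=\ell(\ell/t)^{k-1}\le\ell$. Because $M\ge n$, we also have

$$z^{2k}\le t/M\le t/n\le\kappa^{1/(k-1)},$$

so $z\le1/2$ when $\kappa$ is small. By (6), $F(z)\le1+C\eta^2+2Cz^{2k}$. Also $M\eta^2\le1$, since $M\le n^k$. Hence $F(z)^M\le e^{3C\ell}$.

All coefficients of $F$ are nonnegative, so $\beta_\ell\le F(z)^M/z^\ell$. Therefore

$$\beta_\ell\,\mathbb E\rho^\ell\le\big(e^{3C}\kappa^{1/(2k)}\big)^\ell.$$

For small $\kappa$, the sum in (7) is thus $O(\kappa^{1/(2k)})$. Taking square roots completes the proof. ■
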